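\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\nil}{[\,]}
\newcommand{\IF}{\mathrel{{:}{-}}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\bz}{\mathsf{0}}
\newcommand{\bo}{\mathsf{1}}
\newcommand{\run}{\mathit{run}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\val}{\mathit{val}}
\newcommand{\case}{\mathrm{case}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\Rej}{\mathit{Rej}}

\title{Inference of Tuple-Distributive Types\\ for Logic Programming is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
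Type inference for logic programs is often restricted to tuple-distributive types, whose definitions have at most one alternative for each function symbol. We prove that this restriction leads to undecidability over every finite signature with a constant and a symbol of arity at least two, and so already for Prolog lists. First, there is a fixed program with a regular success set for which the tuple-distributive consequence operator of Yardeni and Shapiro has no recursive fixed point. Its least fixed point is $\Sigma^0_1$-complete, which answers a question left open by Heintze and Jaffar in 1990. Second, we study a ground version of the type system with sums of Barbosa, Florido and Santos Costa, in which function symbols are undeclared and types are compared as sets. With tuple-distributive sums, typability is $\Sigma^0_1$-complete, even for one predicate with two clauses and monomorphic recursion. With sums read as unions it is decidable. Both lower bounds disappear when all arities are at most one. The proofs show that sums and intersections with five fixed types can increment and decrement a counter stored at any depth of a term.
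\end{abstract}

\section{Introduction}

A predicate is defined by several clauses, and a type system has to say how the types of these clauses combine. Barbosa, Florido and Santos Costa \cite{BFC19} combine them by a sum. Their system rests on a three-valued semantics, in which a call outside the domain of a predicate is \emph{wrong} instead of false. They leave type inference as the next problem, and they exclude polymorphic recursion to avoid the known obstacle to solving it \cite{Hen93,KTU93}.

A sum can be read as a union. It can also be read as the least type that contains both summands and has one alternative for each function symbol, as a data type declaration does. Such types are called tuple-distributive, deterministic or discriminative. We call them \emph{data types}, and we call their sum the \emph{join}. They go back to Mishra \cite{Mis84}, and the inference algorithm later proposed in \cite{BFC21} is restricted to them.

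\begin{example}
Consider the program
\begin{verbatim}
p(f(a,b)).     p(f(c,d)).     q(X) :- p(f(a,X)).
\end{verbatim}
The join of the types of the two facts is $f(a+c,\,b+d)$. If \texttt{p} has this type, the last clause forces the type of \texttt{q} to contain $b+d$. The queries \texttt{q(a)} and \texttt{q(d)} both fail. Data types can report the first as \emph{wrong}, but not the second.
\end{example}

The join forgets how sibling subterms depend on each other, and one expects this to make inference easier. However, the terms that it adds can be used to compute.

\begin{example}\label{ex:step}
Start with the lists of bits in which only position 1 may hold a $\bo$. Join them with the lists in which only even positions may hold a $\bo$. Now positions $1,2,4,6,\dots$ may hold a $\bo$ independently. Intersect with the lists of $\bo$s of even length. Only $\nil$ and $[\bo,\bo]$ remain. Finally, join with the lists of $\bz$s. The result is the set of lists in which only positions 1 and 2 may hold a $\bo$.
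\end{example}

In this example a bound moved from 1 to 2, although no function symbol was applied or removed. The same steps can therefore act on a list deep inside a term, while clauses use the top of the term as a stack. We show that this suffices to simulate a counter machine.

The paper has three results. The first two hold over every finite signature with a constant and a symbol of arity at least two.
\begin{enumerate}
\item The least tuple-distributive model of a logic program need not be recursive, even when the success set is regular. For one fixed program, it is undecidable whether some model given by data types excludes a given query. It is also undecidable whether a program has a least model given by data types (Theorem~\ref{thm:fix}).
\item Typability by data types is undecidable in the ground version of the system of \cite{BFC19} given in Definition~\ref{def:typing}. One predicate with two clauses suffices, even if recursive calls must have exactly the type of the head (Theorem~\ref{thm:typ}).
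\item Typability is decidable when sums are unions, and all these problems are decidable when every symbol has arity at most one (Theorem~\ref{thm:dec}). These two facts follow quickly from known theorems. They show that the first two results depend on the join and on the arity.
\end{enumerate}

Yardeni and Shapiro \cite{YS91} defined the type of a program by composing its immediate consequence operator with the tuple-distributive closure. Heintze and Jaffar \cite{HJ90a} pointed out that approximations of this kind were not known to be recursive. They introduced a more accurate approximation and proved it regular. We know of no later answer for the operator of Yardeni and Shapiro.

The closest decidability result concerns the path-based analysis of Fr\"uhwirth, Shapiro, Vardi and Yardeni \cite{FSVY91}, for which Charatonik, Podelski and Talbot \cite{CPT00} proved that type checking is EXPTIME-complete. That analysis computes with sets of paths. When it intersects two such sets, it keeps a common path even if no common term contains the path. Example~\ref{ex:step} works because an intersection of types discards such paths. The decision procedures for set constraints \cite{HJ90b,GTT99} do not apply either, since they range over arbitrary sets of terms.

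Practical analysers infer data types by widening and related techniques \cite{JB92,GdW94,DMP02}. They are sound, and Theorem~\ref{thm:fix} shows that no algorithm can always find a data type model that excludes a query when there is one. A much narrower notion, in which each function symbol belongs to a single given declaration, is used for typed unification in \cite{BFC24}. Our lower bounds do not concern that setting.

Our simulation of counter machines by numerical equations (Lemma~\ref{lem:sim}) uses a known idea: a computation is checked by one-sided comparisons of weights accumulated along its history. Almagor, Boker and Kupferman \cite{ABK11} use this idea for weighted automata, and our equations are close to pushdown energy games, which are undecidable \cite{AAH14}. The new step is to embed such equations in the lattice of tuple-distributive sets. The alternation of joins and intersections in Example~\ref{ex:step} resembles the classical constructions of infinite finitely generated lattices \cite{Rol58}. All proofs are in the appendix.

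\section{Types}

Fix a finite signature $\Sigma$ with at least one constant. Terms are finite, and we identify a type with the set of ground terms that it denotes. For sets of ground terms we write
\[
f(S_1,\dots,S_n)=\{f(t_1,\dots,t_n)\mid t_i\in S_i\},\qquad C^{-1}(S)=\{t\mid C[t]\in S\},
\]
where $C$ is a ground term with one hole.

A \emph{path} of a ground term is the word $f_1\,i_1\cdots f_k\,i_k\,c$ of symbols and argument numbers met on the way from its root to a leaf $c$.

\begin{defn}[Closed Sets]
The \emph{tuple-distributive closure} $\cl(S)$ consists of the terms $t$ such that every path of $t$ is a path of some member of $S$. A set $S$ is \emph{closed} if $\cl(S)=S$. The \emph{join} of two closed sets is $S\sqcup T=\cl(S\cup T)$.
\end{defn}

The map $\cl$ is a closure operator, so the closed sets form a complete lattice with meet $\cap$ and join $\sqcup$.

\begin{lemma}[Closure]\label{lem:cl}
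The following hold.
\begin{itemize}
\item[(a)] If no symbol is the root of both a member of $S$ and a member of $T$, then $\cl(S\cup T)=\cl(S)\cup\cl(T)$.
\item[(b)] If all $S_i$ and $T_i$ are non-empty, then
\[
\cl\big(f(S_1,\dots,S_n)\cup f(T_1,\dots,T_n)\big)=f\big(\cl(S_1\cup T_1),\dots,\cl(S_n\cup T_n)\big).
\]
\item[(c)] If $S,S_1,\dots,S_n$ are closed, so are $f(S_1,\dots,S_n)$ and $C^{-1}(S)$.
\end{itemize}
\end{lemma}

\begin{defn}[Regular Types and Data Types]
A \emph{regular type} is a set defined by a finite system of declarations
\[
\alpha=f_1(\bar\alpha_1)+\dots+f_k(\bar\alpha_k)\qquad(k\ge0),
\]
where $+$ denotes union and the $\bar\alpha_i$ are tuples of declared names. It is a \emph{data type} if the system can be chosen so that $f_1,\dots,f_k$ are distinct within each declaration. A symbol may occur in several declarations.
\end{defn}

We use the following standard facts \cite{Vir80,TATA,DMP02}. The data types are exactly the closed regular types. They are effectively preserved by $\cap$, $\sqcup$, $C^{-1}$ and application of function symbols. Inclusion between regular types is decidable.

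\section{Type System}

We consider two ways of assigning types to a program. The first prescribes how its goals may be used. The second approximates its success set. All predicates have arity at least one.

\subsection{Typings}

As in \cite{BFC19}, programs are typed in normal form. Each predicate is defined by
\[
p(X_1,\dots,X_n)\IF b_1\,;\dots;\,b_m,
\]
with distinct variables $X_i$. Each \emph{branch} $b_j$ stands for one ordinary clause. It is a sequence of equations and of calls whose arguments are variables. A map $\Gamma$ from variables to sets is extended to terms by $\Gamma(f(t_1,\dots,t_n))=f(\Gamma(t_1),\dots,\Gamma(t_n))$.

\begin{defn}[Typing]\label{def:typing}
A \emph{data typing} gives each branch $b_j$ of each predicate $p$ a context $\Gamma_j$, which maps the variables of the head and of $b_j$ to non-empty data types. The type of $p$ is $\tau^p_1\times\dots\times\tau^p_n\to\mathit{bool}$, where
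\[
\tau^p_i=\Gamma_1(X_i)\sqcup\dots\sqcup\Gamma_m(X_i).
\]
Two conditions must hold:
\begin{itemize}
\item (UNF) $\Gamma_j(s)=\Gamma_j(t)$ for every equation $s=t$ in $b_j$;
\item (CLL) $\Gamma_j(Y_i)\subseteq\tau^q_i$ for every call $q(Y_1,\dots,Y_k)$ in $b_j$ and every $i$.
\end{itemize}
The typing is \emph{strict} if equality holds in (CLL) whenever $q=p$. A \emph{union typing} is defined in the same way, with regular types in place of data types and $\cup$ in place of $\sqcup$.
\end{defn}

\begin{example}\label{ex:list}
The predicate
\begin{verbatim}
list(X) :- X = [] ; X = [Y|Z], list(Z).
\end{verbatim}
has a strict data typing. Let $L=\nil+[a\,|\,L]$, and take $\Gamma_1(X)=\{\nil\}$, $\Gamma_2(Y)=\{a\}$, $\Gamma_2(Z)=L$ and $\Gamma_2(X)=[a\,|\,L]$. The type of the predicate is $L\to\mathit{bool}$.
\end{example}

Definition~\ref{def:typing} adapts the system of \cite{BFC19} in the following ways. Types are ground and are compared as sets. Function symbols have no declarations, so a term $f(\bar t)$ has a type $f(\bar\tau)$. Each predicate has one type, whereas \cite{BFC19} may type a predicate afresh at each non-recursive call. The programs of Theorem~\ref{thm:typ} have no such calls.

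Strictness expresses the monomorphism restriction of \cite{BFC19}, with the type of the head taken to be the sum over all branches. The recursion rule displayed there uses the type of the head in the current branch instead. Without declarations, that rule would give Example~\ref{ex:list} no non-empty typing, so we do not use it. The algorithm of \cite{BFC21} asks only for inclusion at recursive calls. Our results cover both strict and non-strict typings.

\subsection{Data Models}

Paths, closure and data types extend to sets of ground atoms by treating predicate symbols as root symbols. Let $T_P$ be the immediate consequence operator of a program $P$. The operator of Yardeni and Shapiro \cite{YS91} is
\[
Y_P(I)=\cl(T_P(I)).
\]
It is monotone on the closed sets of atoms. Its least fixed point is the least closed Herbrand model of $P$.

\begin{defn}[Data Model]
A \emph{data model} of $P$ is a set $I$ of ground atoms that is a data type and satisfies $T_P(I)\subseteq I$. It \emph{excludes} the ground atoms outside $I$.
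\end{defn}

If a data model is used to give the predicates their domains, the queries that it excludes evaluate to \emph{wrong}. None of them succeeds. A least data model, when there is one, is the best description of the program by data types in this sense.

\begin{theorem}[Decidable Cases]\label{thm:dec}
\leavevmode
\begin{enumerate}
\item Over every $\Sigma$, it is decidable whether a program has a union typing, and whether it has a strict one. Such a typing can be computed when it exists.
\item Suppose that every symbol of $\Sigma$ has arity at most one. Then the same holds for data typings. Moreover, the least and greatest fixed points of $Y_P$ are data types computable from $P$. In particular, every program has a computable least data model.
\end{enumerate}
\end{theorem}

\section{Counting with Types}

From now on $\Sigma$ has a symbol $f$ of arity at least two. Choose a constant $c$, and write $\nil$ for $c$ and $[s\,|\,t]$ for $f(s,t,c,\dots,c)$. We use Prolog list notation, also for sets of terms. The \emph{bits} are $\bz=\nil$ and $\bo=[\nil]$, and $u_k$ is the list of $k$ copies of $\bo$. Our constructions use no other symbols.

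\subsection{Numbers}

Let $N=\mathbb N\cup\{\infty\}$. We write $v\monus1$ for $\max(v-1,0)$, and put $\infty+1=\infty\monus1=\infty$.

For a set $J$ of positive integers, let $B(J)$ be the set of all lists of bits that have $\bo$ only at positions in $J$. It is a data type when $J$ is ultimately periodic. We represent $v\in N$ by
\[
M_v=B(\{j\mid 1\le j\le v\}).
\]
Let $J_0$ and $J_1$ be the sets of even and of odd positive integers. For $r\in\{0,1\}$ let $O_r=\{u_k\mid k\in J_r\cup\{0\}\}$. These are data types, since $O_0=\nil+[\bo,\bo\,|\,O_0]$ and $O_1=\nil+[\bo\,|\,O_0]$. Define
\begin{align*}
D_r(S)&=(S\cap O_r)\sqcup M_0,\\
\mathit{dec}(S)&=D_0(S)\cap D_1(S),\\
\mathit{inc}(S)&=D_0\big(S\sqcup B(J_0)\big)\sqcup D_1\big(S\sqcup B(J_1)\big).
\end{align*}

\begin{lemma}[Counting]\label{lem:count}
For all $v,w\in N$,
\[
M_v\sqcup M_w=M_{\max(v,w)},\qquad M_v\cap M_w=M_{\min(v,w)},
\]
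\[
\mathit{inc}(M_v)=M_{v+1},\qquad \mathit{dec}(M_v)=M_{v\monus1}.
\]
\end{lemma}

The operations $\mathit{inc}$ and $\mathit{dec}$ use only $\sqcup$, $\cap$ and five fixed data types, all of which contain $\nil$. This lets us apply them to infinitely many numbers at once.

\subsection{Numbers Indexed by Words}

Fix an alphabet $A=\{a_1,\dots,a_m\}$. For a function $\Phi$ on $A^*$ and a letter $a$, define $a^{-1}\Phi$ by $(a^{-1}\Phi)(h)=\Phi(ah)$.

\begin{defn}[Tries]
Let $\Phi$ map each word of $A^*$ to a closed set containing $\nil$. Membership in $\Tr(\Phi)$ is defined, by recursion on the size of a term, through
\[
\Tr(\Phi)=\{\nil\}\cup\big[\Phi(\varepsilon),\Tr(a_1^{-1}\Phi),\dots,\Tr(a_m^{-1}\Phi)\big].
\]
We write $\Tr(K)$ when $\Phi$ has the constant value $K$. For $\varphi:A^*\to N$ we put $E(\varphi)=\Tr(h\mapsto M_{\varphi(h)})$.
\end{defn}

Let $C_{a_i}$ be the list of length $m+1$ with a hole at position $i+1$ and $\nil$ elsewhere. For $h\in A^*$ and $k\in\mathbb N$ define a ground term $\langle h,k\rangle$ by
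\[
\langle\varepsilon,k\rangle=[u_k,\underbrace{\nil,\dots,\nil}_{m}],\qquad \langle ah,k\rangle=C_a[\langle h,k\rangle].
\]

We relate two languages of expressions. \emph{Type expressions} denote closed sets:
\[
e::=x\mid K\mid f(e,\dots,e)\mid e\sqcup e\mid e\cap e\mid C^{-1}(e).
\]
Here $x$ is an unknown, $K$ is a data type and $f$ is any symbol. All these operations are monotone. \emph{Numerical expressions} denote functions from $A^*$ to $N$:
\[
g::=x\mid 0\mid\infty\mid\max(g,g)\mid\min(g,g)\mid g+1\mid g\monus1\mid a^{-1}g\mid\case\big(k;(g_a)_{a\in A}\big).
\]
The constants and the arithmetic operations act pointwise. The function $\case(k;(\varphi_a)_{a\in A})$, where $k\in\mathbb N$, maps $\varepsilon$ to $k$ and $ah$ to $\varphi_a(h)$. A valuation $\nu$ of the unknowns gives $g$ the value $\nu(g)$, and $E\nu$ is the valuation $x\mapsto E(\nu(x))$.

\begin{lemma}[Embedding]\label{lem:emb}
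The map $E$ is monotone, its values are closed, and it has the following properties.
\begin{itemize}
\item[(a)] $\langle h,k\rangle\in E(\varphi)$ if and only if $k\le\varphi(h)$.
\item[(b)] If $\varphi$ is constant outside a finite set of words, then $E(\varphi)$ is a data type.
\item[(c)] For every numerical expression $g$ there is a type expression $\hat g$ such that $(E\nu)(\hat g)=E(\nu(g))$ for every $\nu$. Under $E\nu$, every subexpression of $\hat g$ has a non-empty value.
\end{itemize}
\end{lemma}

\begin{example}
Let $A=\{a\}$. The equation $x=\case(0;x+1)$ defines the length of a word. Its translation is solved by a closed set that contains $\langle a^n,k\rangle$ exactly when $k\le n$. This set is not regular.
\end{example}

\section{Type Inference}

Let $\Acc$ and $\Rej$ be the sets of those $n$ for which the $n$-th partial recursive function, on input $n$, returns 0 and 1 respectively. A set \emph{separates} them if it contains one and is disjoint from the other. The pair is effectively inseparable. Hence no recursive set separates them, and every recursively enumerable set that separates them is $\Sigma^0_1$-complete \cite{Rog67}. This applies to $\Acc$ and $\Rej$ themselves.

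Fix a deterministic counter machine \cite{Min67} that accepts the inputs in $\Acc$, rejects those in $\Rej$, and runs forever on all others. It starts in state $q_0$, with the input in its first counter and 0 in the others. Its final states are $q_{\rm acc}$ and $q_{\rm rej}$. Every other state has one of two forms:
\begin{itemize}
\item it has one unguarded transition, which increments a counter;
\item it tests a counter $i$ and has two transitions. One is guarded by ``counter $i$ is zero'' and changes nothing. The other is guarded by ``counter $i$ is positive'' and decrements it.
\end{itemize}

Let $A$ consist of the transitions and one more letter $\iota$. Let $\delta_i(a)\in\{-1,0,1\}$ be the effect of $a$ on counter $i$, where $\iota$ increments the first counter. For $h\in A^*$, let $\val_i(h)$ be the sum of $\delta_i$ over the letters of $h$.

We describe a configuration by a pair $(q,h)$, in which counter $i$ holds $\val_i(h)$. The computation on $n$ starts from $(q_0,\iota^n)$. It steps from $(q,h)$ to $(q',ah)$, where $a:q\to q'$ is the enabled transition. Consider the numerical equations
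\begin{align*}
\pos_i&=\case\big(0;(\pos_i+(1+\delta_i(a)))_{a\in A}\big),\\
\zero_i&=\case\big(1;(\zero_i+(1-\delta_i(a)))_{a\in A}\big),\\
\run_{q_{\rm acc}}&=\infty,\qquad\run_{q_{\rm rej}}=0,\\
\run_q&=\max_{a:q\to q'}\ \min\big(\gamma_a,\ (a^{-1}\run_{q'})\monus1\big)\qquad(q\text{ not final}).
\end{align*}
The added constants are 0, 1 or 2, and abbreviate repeated uses of $+1$. The expression $\gamma_a$ is $\infty$ if $a$ is unguarded, and otherwise is $\zero_i$ or $\pos_i$, according to the guard. Let $G$ be the map on valuations given by the right-hand sides.

In these equations a value greater than $|h|$ at the word $h$ stands for truth. The threshold rises by one at each step, and the subtraction compensates for this.

\begin{lemma}[Simulation]\label{lem:sim}
Let $n\in\mathbb N$, and write $x_0$ for $\run_{q_0}$.
\begin{itemize}
\item[(a)] Suppose that the machine halts on $n$. For every $\nu$ and all sufficiently large $k$, we have $(G^k\nu)(x_0)(\iota^n)>n$ if and only if $n\in\Acc$.
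\item[(b)] If $n\notin\Rej$, there is $\nu$ with $\nu\le G\nu$ and $\nu(x_0)(\iota^n)=n+1$.
\item[(c)] If $n\notin\Acc$, there is $\nu$ with $G\nu\le\nu$ and $\nu(x_0)(\iota^n)=n$.
\end{itemize}
If the machine halts on $n$, then in (b) and (c) each $\nu(x)$ can be chosen constant outside a finite set.
\end{lemma}

We now pass to types. A \emph{system} has one equation $x=e_x$ for each of finitely many unknowns. It is \emph{flat} if every $e_x$ has one of the forms $f(y_1,\dots,y_k)$, $y\sqcup z$, $y\cap z$ or $C^{-1}(y)$, with unknowns as arguments. A valuation $\rho$ in closed sets is an \emph{upper solution} if $\rho(e_x)\subseteq\rho(x)$ for all $x$. It is a \emph{lower solution} if $\rho(x)\subseteq\rho(e_x)$ for all $x$.

\begin{lemma}[Separation]\label{lem:sep}
There is a flat system $\mathcal S$ with an unknown $x_0$ such that the terms $t_n=\langle\iota^n,n+1\rangle$ satisfy the following.
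\begin{itemize}
\item[(a)] If $n\in\Acc$, every upper solution has $t_n\in\rho(x_0)$.
\item[(b)] If $n\in\Rej$, every lower solution has $t_n\notin\rho(x_0)$.
\item[(c)] If $n\notin\Rej$, some lower solution has $t_n\in\rho(x_0)$. If $n\in\Acc$, its values can be chosen to be non-empty data types.
\item[(d)] If $n\notin\Acc$, some upper solution has $t_n\notin\rho(x_0)$. If $n\in\Rej$, its values can be chosen to be non-empty data types.
\end{itemize}
\end{lemma}

The upper solutions of a flat system are the closed models of a logic program. This gives the first main result.

\begin{theorem}[Non-Recursive Types]\label{thm:fix}
Let $\Sigma$ contain a symbol of arity at least two. There is a program $P$, with unary predicates and a regular success set, such that:
\begin{enumerate}
\item no fixed point of $Y_P$ is recursive, the least one is $\Sigma^0_1$-complete, and the greatest one is $\Pi^0_1$-hard;
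\item the set of ground atoms excluded by some data model of $P$ is $\Sigma^0_1$-complete, and $P$ has no least data model.
\end{enumerate}
Moreover, it is undecidable whether a given program has a least data model.
\end{theorem}

Lower solutions correspond to typings. This gives the second main result.

\begin{theorem}[Undecidability of Type Inference]\label{thm:typ}
Let $\Sigma$ contain a symbol of arity at least two. The existence of a data typing and the existence of a strict data typing are both $\Sigma^0_1$-complete. This holds already for programs that define one predicate by two branches, each containing one call.
\end{theorem}

Consequently, no terminating inference algorithm is sound and complete for data typings. Nor does any computable function of a typable program bound the size of its smallest data typing. The programs built from $n\in\Rej$ in the proof remain untypable if non-regular closed sets are allowed as types, or if finitely many symbols are added to the signature.

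\section{Conclusion}

Data types have simple declarations, and all their basic operations are computable. Nevertheless, joins and intersections of data types can count, and recursive equations between them can simulate any counter machine. As soon as one function symbol has two arguments, the tuple-distributive approximation of a regular success set can be $\Sigma^0_1$-complete, and monomorphic recursion does not make typability decidable. In the system of Definition~\ref{def:typing}, reading sums as unions restores complete inference.

Two questions remain. We have only a lower bound for the greatest fixed point of $Y_P$, and do not determine its exact degree. It would also be useful to find syntactic conditions, met by ordinary programs, under which data typings can be inferred completely.

\begin{thebibliography}{99}\small
\bibitem{AAH14} P. A. Abdulla, M. F. Atig, P. Hofman, R. Mayr, K. Narayan Kumar and P. Totzke. Infinite-state energy games. CSL-LICS, 2014.
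\bibitem{ABK11} S. Almagor, U. Boker and O. Kupferman. What's decidable about weighted automata? ATVA, 2011.
\bibitem{BFC19} J. Barbosa, M. Florido and V. Santos Costa. A three-valued semantics for typed logic programming. ICLP Technical Communications, EPTCS 306, 2019.
\bibitem{BFC21} J. Barbosa, M. Florido and V. Santos Costa. Data type inference for logic programming. arXiv:2108.06562, 2021.
\bibitem{BFC24} J. Barbosa, M. Florido and V. Santos Costa. Regular typed unification. arXiv:2404.16406, 2024.
\bibitem{CPT00} W. Charatonik, A. Podelski and J.-M. Talbot. Paths vs.\ trees in set-based program analysis. POPL, 2000.
\bibitem{TATA} H. Comon et al. \emph{Tree Automata Techniques and Applications}. 2007.
\bibitem{DMP02} W. Drabent, J. Ma{\l}uszy\'nski and P. Pietrzak. Using parametric set constraints for locating errors in CLP programs. \emph{Theory and Practice of Logic Programming} 2, 2002.
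\bibitem{FSVY91} T. Fr\"uhwirth, E. Shapiro, M. Y. Vardi and E. Yardeni. Logic programs as types for logic programs. LICS, 1991.
\bibitem{GdW94} J. P. Gallagher and D. A. de Waal. Fast and precise regular approximations of logic programs. ICLP, 1994.
\bibitem{GTT99} R. Gilleron, S. Tison and M. Tommasi. Set constraints and automata. \emph{Information and Computation} 149, 1999.
\bibitem{HJ90a} N. Heintze and J. Jaffar. A finite presentation theorem for approximating logic programs. POPL, 1990.
\bibitem{HJ90b} N. Heintze and J. Jaffar. A decision procedure for a class of set constraints. LICS, 1990.
\bibitem{Hen93} F. Henglein. Type inference with polymorphic recursion. \emph{ACM TOPLAS} 15, 1993.
\bibitem{JB92} G. Janssens and M. Bruynooghe. Deriving descriptions of possible values of program variables by means of abstract interpretation. \emph{Journal of Logic Programming} 13, 1992.
\bibitem{KTU93} A. J. Kfoury, J. Tiuryn and P. Urzyczyn. Type reconstruction in the presence of polymorphic recursion. \emph{ACM TOPLAS} 15, 1993.
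\bibitem{Min67} M. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Mis84} P. Mishra. Towards a theory of types in Prolog. International Symposium on Logic Programming, 1984.
\bibitem{Rab69} M. O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Transactions of the AMS} 141, 1969.
\bibitem{Rog67} H. Rogers. \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{Rol58} H. L. Rolf. The free lattice generated by a set of chains. \emph{Pacific Journal of Mathematics} 8, 1958.
\bibitem{Vir80} J. Vir\'agh. Deterministic ascending tree automata I. \emph{Acta Cybernetica} 5, 1980.
\bibitem{YS91} E. Yardeni and E. Shapiro. A type system for logic programs. \emph{Journal of Logic Programming} 10, 1991.
\end{thebibliography}

\newpage
\section*{APPENDIX}

\begin{proof}[Proof of Lemma~\ref{lem:cl} (Closure)]
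Part (a) holds because all paths of a term begin with its root.

Part (b) is immediate when $f$ is a constant. Otherwise, since the argument sets are non-empty, the paths occurring in $f(\bar S)\cup f(\bar T)$ are exactly the words $f\,i\,w$ with $w$ a path of a member of $S_i\cup T_i$. A term has all its paths among these exactly when it is $f(t_1,\dots,t_n)$ with $t_i\in\cl(S_i\cup T_i)$ for every $i$.

For (c), the set $f(\bar S)$ is either empty or closed by (b) with $\bar T=\bar S$. Now let $t\in\cl(C^{-1}(S))$. Then $C^{-1}(S)$ is non-empty. A path of $C[t]$ that avoids the hole is a path of $C[s]$ for any $s\in C^{-1}(S)$. A path that enters the hole continues along a path of some $s\in C^{-1}(S)$, and so is a path of $C[s]$. Hence $C[t]\in\cl(S)=S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec} (Decidable Cases)]
For part 1 we use the following result of \cite{GTT99}. It is decidable whether a finite conjunction of inclusions and negated inclusions, between expressions built from set variables, function symbols and Boolean operations, has a solution in sets of ground terms. If it has one, it has one in regular sets.

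Introduce a set variable for each $\Gamma_j(X)$ and each $\tau^p_i$. The conditions on a union typing, strict or not, are inclusions of this kind together with the conditions $\Gamma_j(X)\not\subseteq\emptyset$. So existence is decidable. A typing is then found by enumeration.

For part 2, every term has only one path. Hence every set of terms is closed, $\sqcup$ is $\cup$, and data typings are union typings.

A closed set of atoms is now given by one set of terms $S_{p,i}$ for each argument of each predicate, where the sets belonging to one predicate are all empty or all non-empty. Consider the structure of ground terms with the unary symbols as successor functions. It is a finite union of complete trees. The $(p,i)$-component of $Y_P(I)$ consists of the $i$-th head arguments of those ground instances of clauses for $p$ whose bodies hold in $I$. It is first-order definable from the components of $I$.

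By the Knaster--Tarski theorem, the components of the least and greatest fixed points are therefore definable in monadic second-order logic. By Rabin's theorem \cite{Rab69}, sets definable in that logic over such trees are effectively regular. The least fixed point is contained in every closed model, so it is the least data model.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count} (Counting)]
We have
\[
B(J)=\{\nil\}\cup\big[\,b_J\ \big|\ B(\{j\ge1\mid j+1\in J\})\,\big],
\]
where $b_J$ is $\{\bz,\bo\}$ if $1\in J$ and is $\{\bz\}$ otherwise. Both sets of bits are closed, by Lemma~\ref{lem:cl}. By parts (a) and (b) of that lemma, the sets $\cl(B(J)\cup B(J'))$ satisfy the same recursion as the sets $B(J\cup J')$. Induction on the size of a term, for all $J$ and $J'$ together, shows that they are equal. Thus every $B(J)$ is closed, and
\[
B(J)\sqcup B(J')=B(J\cup J'),\qquad B(J)\cap B(J')=B(J\cap J').
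\]
This proves the identities for $\max$ and $\min$.

Next we claim that
\begin{equation}\label{eq:D}
D_r(B(J))=M_k,\quad\text{where } k=\sup\Lambda\ \text{ and }\ \Lambda=\{0\}\cup\{l\in J_r\mid\{1,\dots,l\}\subseteq J\}.
\end{equation}
Indeed $B(J)\cap O_r=\{u_l\mid l\in\Lambda\}$. This set and $M_0$ lie in the closed set $M_k$, which gives one inclusion. Conversely, take a path of a list in $M_k$. If it enters an element $\bo$, that element is at a position $j\le k$. The path is then a path of $u_l$ for any $l\in\Lambda$ with $l\ge j$, and such an $l$ exists. Otherwise it is a path of the list of $\bz$s of the same length. This proves (\ref{eq:D}).

For $v=\infty$, both remaining identities follow at once from (\ref{eq:D}). Let $v$ be finite.
\begin{itemize}
\item Decrement. By (\ref{eq:D}), $D_r(M_v)=M_{k_r}$, where $k_r$ is the largest element of $J_r\cup\{0\}$ that is at most $v$. If $v\ge1$, then $\{k_0,k_1\}=\{v-1,v\}$. If $v=0$, both are 0. So $\min(k_0,k_1)=v\monus1$.
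\item Increment. We have $M_v\sqcup B(J_r)=B(J)$ with $J=\{1,\dots,v\}\cup J_r$. For $l\in J_r$ we have $l-1\notin J_r$, so $\{1,\dots,l\}\subseteq J$ holds exactly when $l-1\le v$. Thus $D_r(B(J))=M_{k_r}$, where $k_r$ is now the largest element of $J_r\cup\{0\}$ that is at most $v+1$. So $\max(k_0,k_1)=v+1$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:emb} (Embedding)]
Let $\Phi$ and $\Psi$ take closed values containing $\nil$, and put $U(\Phi,\Psi)=\cl(\Tr(\Phi)\cup\Tr(\Psi))$. Apply Lemma~\ref{lem:cl}(a) at the root, and then Lemma~\ref{lem:cl}(b) at each of the $m+1$ list cells. All argument sets are non-empty, so
\[
U(\Phi,\Psi)=\{\nil\}\cup\big[\Phi(\varepsilon)\sqcup\Psi(\varepsilon),\,U(a_1^{-1}\Phi,a_1^{-1}\Psi),\dots,U(a_m^{-1}\Phi,a_m^{-1}\Psi)\big].
\]
This is the recursion that defines $\Tr(\Phi\sqcup\Psi)$, with the join taken pointwise. Induction on the size of a term gives $U(\Phi,\Psi)=\Tr(\Phi\sqcup\Psi)$. Taking $\Psi=\Phi$ shows that $\Tr(\Phi)$ is closed. The same induction applies directly to intersections. Hence
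\begin{equation}\label{eq:tr}
\Tr(\Phi)\sqcup\Tr(\Psi)=\Tr(\Phi\sqcup\Psi),\qquad\Tr(\Phi)\cap\Tr(\Psi)=\Tr(\Phi\cap\Psi).
\end{equation}
In particular $E$ is monotone and has closed values. Since $\nil$ belongs to $\Phi(\varepsilon)$ and to every set of tries, we also have
\begin{equation}\label{eq:shift}
C_a^{-1}(\Tr(\Phi))=\Tr(a^{-1}\Phi).
\end{equation}

For (a), $\langle\varepsilon,k\rangle\in E(\varphi)$ holds exactly when $u_k\in M_{\varphi(\varepsilon)}$, that is, when $k\le\varphi(\varepsilon)$. The general case follows from (\ref{eq:shift}) by induction on $|h|$.

For (b), only finitely many functions arise from $\varphi$ by repeated use of the operations $a^{-1}$. Take the recursions defining their images under $E$, together with declarations of the finitely many $M_v$ involved. After naming subterms, they form a finite system of data type declarations. In the same way, $\Tr(K)$ is a data type for every data type $K$ containing $\nil$.

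For (c), we define $\hat g$ by structural induction.
\begin{itemize}
\item An unknown is translated to itself, $0$ to $\Tr(M_0)$, and $\infty$ to $\Tr(M_\infty)$.
\item $\max$ and $\min$ are translated to $\sqcup$ and $\cap$. This is correct by (\ref{eq:tr}) and Lemma~\ref{lem:count}.
\item $g+1$ and $g\monus1$ are translated by taking the expressions $\mathit{inc}(S)$ and $\mathit{dec}(S)$, replacing each of their fixed data types $K$ by $\Tr(K)$, and substituting $\hat g$ for $S$. By (\ref{eq:tr}), the result applies $\mathit{inc}$ or $\mathit{dec}$ separately at every word. Lemma~\ref{lem:count} gives the required value.
\item $a^{-1}g$ is translated to $C_a^{-1}(\hat g)$. This is correct by (\ref{eq:shift}).
\item $\case(k;(g_a)_{a\in A})$ is translated to $\nil\sqcup[M_k,\hat g_{a_1},\dots,\hat g_{a_m}]$. The join is a union by Lemma~\ref{lem:cl}, and the result is the defining recursion of $E$.
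\end{itemize}
Under $E\nu$, each subexpression denotes a set of tries, a set $M_k$, or a function symbol applied to non-empty sets. So it is non-empty.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim} (Simulation)]
Call $\nu$ \emph{exact at $h$} if, for every counter $i$,
\[
\nu(\pos_i)(h)=|h|+\val_i(h),\qquad\nu(\zero_i)(h)=|h|+1-\val_i(h).
\]
These numbers are non-negative for every word $h$. By the first two equations, $G\nu$ is always exact at $\varepsilon$, and it is exact at $ah$ whenever $\nu$ is exact at $h$. Hence $G^k\nu$ is exact at $h$ for all $k>|h|$.

Let $(q,h)\to(q',ah)$ be a step of the computation on $n$, and let $\nu$ be exact at $h$. All $\val_i(h)$ are non-negative. So, for each transition $b$ leaving $q$, we have $\nu(\gamma_b)(h)>|h|$ exactly when $b$ is enabled, that is, when $b=a$. Also $v\monus1>|h|$ is equivalent to $v>|ah|$. Therefore
\begin{equation}\label{eq:step}
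(G\nu)(\run_q)(h)>|h|\iff\nu(\run_{q'})(ah)>|ah|.
\end{equation}

For (a), we show the following for every configuration $(q,h)$ of the computation: for all large $k$, the inequality $(G^k\nu)(\run_q)(h)>|h|$ holds if and only if the computation accepts. At the last configuration this holds for $k\ge1$, by the equations for the final states. Equivalence (\ref{eq:step}), applied to $G^k\nu$ with $k>|h|$, carries it backwards one step at a time. At $(q_0,\iota^n)$ it is the claim.

For (b) and (c), let $L\in N$ be the supremum of $|h|$ over the configurations $(q,h)$ of the computation.
\begin{itemize}
\item Part (b). Let $\nu$ be exact at words of length at most $L$, and let $\pos_i$ and $\zero_i$ have value 0 at longer words. Put $\nu(\run_q)(h)=|h|+1$ if $(q,h)$ occurs in the computation, and 0 otherwise.

The inequality $\nu\le G\nu$ is trivial where $\nu$ is 0. It holds for $\pos_i$ and $\zero_i$ at words of length at most $L$, because $G\nu$ is exact there too. At a non-final configuration it follows from (\ref{eq:step}). A final configuration is accepting, and there $G\nu$ is $\infty$.

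\item Part (c). Let $\nu$ be exact at words of length at most $L$, and let $\pos_i$ and $\zero_i$ have value $\infty$ at longer words. Put $\nu(\run_q)(h)=|h|$ if $(q,h)$ occurs in the computation, and $\infty$ otherwise.

The inequality $G\nu\le\nu$ is trivial where $\nu$ is $\infty$. It holds for $\pos_i$ and $\zero_i$ as before. At a non-final configuration it follows from (\ref{eq:step}). A final configuration is rejecting, and there $G\nu$ is 0.
\end{itemize}
If the computation is finite, so is $L$, and each function defined above is constant outside a finite set.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep} (Separation)]
We first build a system that is not flat. Replace each numerical equation $x=g_x$ by
\[
x=\big(\hat g_x\cap E(\infty)\big)\sqcup E(0).
\]
Let $F$ be the monotone map on valuations in closed sets given by these right-hand sides. Let $\nu_0$ and $\nu_\infty$ be the numerical valuations that are everywhere 0 and everywhere $\infty$. By Lemma~\ref{lem:emb},
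\[
F(E\nu)=E(G\nu)\ \text{ for every }\nu,\qquad E\nu_0\subseteq F\rho\subseteq E\nu_\infty\ \text{ for every }\rho.
\]

If $\rho$ is an upper solution, then $E\nu_0\subseteq F\rho\subseteq\rho$. Applying $F$ repeatedly gives $E(G^k\nu_0)\subseteq\rho$ for all $k$. In the same way, a lower solution satisfies $\rho\subseteq E(G^k\nu_\infty)$ for all $k$. By Lemma~\ref{lem:emb}(a), $t_n\in E(\varphi)$ is equivalent to $\varphi(\iota^n)>n$. So (a) and (b) follow from Lemma~\ref{lem:sim}(a).

For (c) and (d), take $\rho=E\nu$ with $\nu$ from Lemma~\ref{lem:sim}(b) and (c) respectively. These are a lower and an upper solution, because $E$ is monotone. When the machine halts, their values are data types by Lemma~\ref{lem:emb}(b). In that case every subexpression of the system also denotes a data type, which is non-empty by Lemma~\ref{lem:emb}(c).

We make the system flat in two steps.
\begin{itemize}
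\item Replace each fixed data type by a new unknown, and add its declarations as equations $\alpha=f_1(\bar\alpha_1)\sqcup\dots\sqcup f_k(\bar\alpha_k)$. Choose the declarations so that every name $\alpha$ denotes a non-empty set $K_\alpha$. These joins are unions, by Lemma~\ref{lem:cl}. Induction on the size of a term therefore shows that $K_\alpha\subseteq\rho(\alpha)$ in every upper solution, and that $\rho(\alpha)\subseteq K_\alpha$ in every lower solution.
\item Replace each proper subexpression that is not an unknown by a new unknown with its own equation. Write any equation $x=y$ as $x=y\cap y$.
\end{itemize}
By monotonicity, an upper or lower solution of the flat system restricts to a solution of the same kind of the original system. So (a) and (b) are preserved. Conversely, an upper or lower solution of the original system extends to the flat one, by giving each new unknown the value of the type or subexpression that it names. In the halting cases these values are non-empty data types. So (c) and (d) are preserved.
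\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix} (Non-Recursive Types)]
The program $P$ has one unary predicate for each unknown of $\mathcal S$, and the following clauses:
\[
\begin{array}{l@{\qquad}l}
x=f(y_1,\dots,y_k) & x(f(V_1,\dots,V_k))\IF y_1(V_1),\dots,y_k(V_k).\\[2pt]
x=y\sqcup z & x(V)\IF y(V).\qquad x(V)\IF z(V).\\[2pt]
x=y\cap z & x(V)\IF y(V),\,z(V).\\[2pt]
x=C^{-1}(y) & x(V)\IF y(C[V]).
\end{array}
\]

Its success set is the least solution of $\mathcal S$ when $\sqcup$ is read as $\cup$ and the unknowns range over all sets. The set $C^{-1}(y)$ is obtained by intersecting $y$ with the set of all terms $C[t]$ and then projecting down to the hole. A finite system of constraints $x\supseteq e$, with $e$ built from unknowns, function symbols, unions, intersections and projections, has a regular least solution \cite{HJ90b}. So the success set is regular.

Identify a closed set of atoms $I$ with the valuation $\rho(x)=\{t\mid x(t)\in I\}$. By the table and Lemma~\ref{lem:cl}, $Y_P(I)$ corresponds to $x\mapsto\rho(e_x)$. Thus the closed models of $P$ are the upper solutions of $\mathcal S$, and the closed sets with $I\subseteq Y_P(I)$ are its lower solutions.

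\begin{itemize}
\item Fixed points. A fixed point $I$ is a solution of both kinds. By Lemma~\ref{lem:sep}(a) and (b), the set $\{n\mid x_0(t_n)\in I\}$ separates $\Acc$ and $\Rej$. So $I$ is not recursive.

The least fixed point is the least upper solution. By Lemma~\ref{lem:sep}(a) and (d), it contains $x_0(t_n)$ exactly when $n\in\Acc$. It is recursively enumerable, since it is generated by two decidable finitary rules: apply a ground instance of a clause, and infer from finitely many atoms any atom whose paths all occur among theirs. Hence it is $\Sigma^0_1$-complete.

The greatest fixed point is the greatest lower solution. By Lemma~\ref{lem:sep}(b) and (c), it contains $x_0(t_n)$ exactly when $n\notin\Rej$. Hence it is $\Pi^0_1$-hard.

\item Excluded atoms. It is decidable whether a valuation in data types is an upper solution. So the set $R$ of atoms excluded by some data model is recursively enumerable. By Lemma~\ref{lem:sep}(a) and (d), the set $\{n\mid x_0(t_n)\in R\}$ contains $\Rej$ and is disjoint from $\Acc$. Hence $R$ is $\Sigma^0_1$-complete. If $P$ had a least data model, $R$ would be its complement and would be recursive.

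\item Existence of a least data model. Let $P_n$ be $P$ together with the clause $x(V)\IF x_0(t_n)$ for every predicate $x$. If $n\in\Acc$, the only data model of $P_n$ is the set of all atoms, which is therefore least.

If $n\in\Rej$, let $I_0$ be a data model of $P$ that excludes $x_0(t_n)$. For every data model $I$ of $P$, the set $I\cap I_0$ is a data model of $P_n$. A least data model of $P_n$ would thus be a data model of $P$ contained in every other one, and we have shown that there is none. So the set of $n$ for which $P_n$ has a least data model separates $\Acc$ and $\Rej$, and is not recursive.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typ} (Undecidability of Type Inference)]
Both problems are in $\Sigma^0_1$, because a proposed typing can be checked.

Regard the unknowns of $\mathcal S$ as program variables $\bar Z$. For a given $n$, form a list of triples of terms $(s_k,r_k,r'_k)$. It contains $(t_n,x_0,x_0)$ and the following triples for the equations of $\mathcal S$:
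\[
\begin{array}{l@{\qquad}l}
x=f(\bar y) & (x,f(\bar y),f(\bar y))\\[2pt]
x=y\sqcup z & (x,y,z)\\[2pt]
x=y\cap z & (x,y,y)\ \text{ and }\ (x,z,z)\\[2pt]
x=C^{-1}(y) & (C[x],y,y).
\end{array}
\]
A valuation $\rho$ in closed sets is a lower solution with $t_n\in\rho(x_0)$ if and only if
\begin{equation}\label{eq:con}
\rho(s_k)\subseteq\rho(r_k)\sqcup\rho(r'_k)\qquad\text{for all }k.
\end{equation}
By Lemma~\ref{lem:sep}(c), if $n\in\Acc$ then (\ref{eq:con}) has a solution in non-empty data types. By Lemma~\ref{lem:sep}(b), if $n\in\Rej$ then it has no solution in closed sets.

For each notion of typing we give a program, computable from $n$, that is typable exactly when (\ref{eq:con}) has a solution in non-empty data types. An equation between tuples abbreviates the equations between their components. Variables that do not occur in the head are local to their branch.

\begin{itemize}
\item Data typings. Take
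\[
p(\bar U)\IF\ \bar U=\bar r,\ \bar W=\bar s,\ p(\bar W)\ \ ;\ \ \bar U=\bar r',\ \bar W=\bar s,\ p(\bar W).
\]
Every unknown occurs in $\bar s$, so both contexts are defined on $\bar Z$. By (UNF), their values on $\bar U$ and $\bar W$ are determined by their values on $\bar Z$. The type of argument $k$ is $\tau_k=\Gamma_1(r_k)\sqcup\Gamma_2(r'_k)$, and (CLL) requires $\Gamma_j(s_k)\subseteq\tau_k$ for $j=1,2$.

A solution $\rho$ of (\ref{eq:con}) gives a typing, with $\Gamma_1=\Gamma_2=\rho$ on $\bar Z$. Conversely, given a typing, put $\rho(x)=\Gamma_1(x)\sqcup\Gamma_2(x)$. Lemma~\ref{lem:cl}(b) and induction on $s_k$ give the first step of
\[
\rho(s_k)=\Gamma_1(s_k)\sqcup\Gamma_2(s_k)\subseteq\tau_k\subseteq\rho(r_k)\sqcup\rho(r'_k).
\]
So $\rho$ solves (\ref{eq:con}).

\item Strict data typings. Take
\[
p(\bar Z,\bar U,\bar V)\IF\ \bar U=\bar r,\ \bar V=\bar s,\ p(\bar Z,\bar W,\bar W)\ \ ;\ \ \bar U=\bar r',\ \bar V=\bar W,\ p(\bar Z,\bar W,\bar W).
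\]
In a strict typing, both contexts give the variables $\bar Z$ the types of the corresponding arguments of $p$. Call this common valuation $\rho$. By (UNF), the type of argument $U_k$ is $\tau_k=\rho(r_k)\sqcup\rho(r'_k)$. Strictness at that argument gives $\Gamma_1(W_k)=\Gamma_2(W_k)=\tau_k$. The type of argument $V_k$ is therefore $\rho(s_k)\sqcup\tau_k$. Strictness at $V_k$ gives $\rho(s_k)\sqcup\tau_k=\tau_k$, which is (\ref{eq:con}).

Conversely, let $\rho$ solve (\ref{eq:con}) and define $\tau_k$ as above. Let both contexts agree with $\rho$ on $\bar Z$ and give $W_k$ the type $\tau_k$. Put
\[
\Gamma_1(U_k)=\rho(r_k),\quad\Gamma_2(U_k)=\rho(r'_k),\quad\Gamma_1(V_k)=\rho(s_k),\quad\Gamma_2(V_k)=\tau_k.
\]
Then (UNF) holds and arguments $U_k$ and $V_k$ both have type $\tau_k$, so this is a strict data typing.
\end{itemize}

In each case, the set of $n$ for which the program is typable is recursively enumerable, contains $\Acc$, and is disjoint from $\Rej$. It is therefore $\Sigma^0_1$-complete.
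\end{proof}

\end{document}
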